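# A Product-Unit Hierarchy for Uniform Approximation by Sigma-Pi-Sigma Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sigma-pi-sigma neural networks (**SPSNN**) with $M$ and with $M+1$ product units are compared on $[0,1]^N$, where $N\ge 12M$. An explicit polynomial is given which, for every nonconstant continuous activation function, is a uniform limit of networks with $M+1$ product units of at most $N$ factors each. It is proved to be a uniform limit of networks with $M$ product units of at most $J$ factors only if $J\ge (M/N)\,2^{N/(240M)}$, however large the weights and the number of hidden nodes. A variant gives a superpolynomial gap whenever $M=o(N)$. This extends the Dutta–Saxena hierarchy for border depth-three circuits beyond constant top fan-in and beyond affine factors. With at most exponentially many hidden nodes, half of the first bound is shown to hold already at accuracy $N^{-O(N^2)}$, for piecewise polynomial activations with arbitrary weights and for logistic or Gaussian activations with exponentially bounded weights.

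## 1 Introduction

Neural networks approximate multivariate functions by combining univariate ones. The first question about an architecture is which activation functions make its outputs dense, and the next is how large its layers must be. For feedforward networks, see [3,11] on the first question and [17] on the second. Sum-of-product networks and **SPSNN** were proposed in [14] and [12]. Long, Wu and Nan [15] settled the first question for both: in particular, a continuous activation function makes **SPSNN** dense exactly when it is not constant. The present paper concerns the second question for the layer of product units.

The output of an **SPSNN** with activation function $g$ and input $\zeta\in\mathbb H=[0,1]^N$ is

$$\sum_{m=1}^{M}\prod_{j=1}^{J_m}\sum_{i=1}^{N}\sum_{k=1}^{K}c_{mjik}\,g(a_{jik}\zeta_i+\theta_{jik}). \tag{1}$$

Let $\mathcal S_g(M,J)$ be the set of these functions with $M$ product units and all $J_m\le J$. The real weights and the number $K$ of hidden nodes are arbitrary. In [15], a polynomial is approximated by fixing the product layer and enlarging only the hidden layer. This leads one to ask which polynomials lie in the closure of $\mathcal S_g(M,J)$, and whether a product unit can be saved by moderately lengthening the others. We show that in general it cannot, whatever the activation function.

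The closest earlier work is in algebraic complexity; see the survey [6]. There (1) is called a $\Sigma^{[M]}\Pi\Sigma$ circuit when $g$ is affine and a $\Sigma^{[M]}\Pi\Sigma\wedge$ circuit when $g$ is a polynomial, and the closure is called the border. Kumar [10] showed that, over $\mathbb C$, every homogeneous polynomial is a limit of sums of two long products of affine functions. So limits are much more powerful than exact representations. Dutta, Dwivedi and Saxena [5] analysed these limits by removing the products one at a time, with an exponent that grows exponentially in $M$. Dutta and Saxena [7] then proved an exponential gap between $M$ and $M+1$ products, for constant $M$ and affine factors. The lower bounds of [13] allow any number of products, but they concern polynomials that are hard for all small circuits of this depth, and so do not separate $M$ from $M+1$.

Our results go beyond [7] in three ways. The number $M$ may be any $o(N)$. The factors may be built from arbitrary bounded functions, with no smoothness or degree bound. Finally, under the hypotheses of Theorem 2, the gap occurs at an accuracy of polynomially many bits, and not only in the limit.

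Several ingredients of the proof are known. Jacobians and logarithmic derivatives of products were used for identity testing in [1,4]. Dimensions of spaces of derivatives come from [16], and downward closed bases and the counting of monomials with few divisors from [8]. Polynomial multiples of $\prod(x_i+y_i)$ were shown to have large rank in [9]. The main new steps are Lemma 3, which replaces arbitrary inner functions by algebraic ones, Lemma 5, which treats multipliers that may have poles, and the maximum principle in Section 3.

Section 2 proves the hierarchy for all activation functions. Section 3 proves it at a prescribed accuracy. Section 4 summarizes the results and their limits.

## 2 Approximation Capability of SPSNN with M Product Units

Throughout, $M\ge1$, $N\ge12M$, and $n$ is the largest power of two with $6n\le N$. Thus $n\ge2$ and $M\le N/12<n$. Write $\zeta=(x,y,z)$, where $x$ and $y$ have $2n$ coordinates each and $z=(z_0,z_1,\dots)$ contains the remaining ones. Put $\xi=(x,z)$ and $t_i=x_i-y_i$.

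Identify $\{1,\dots,2n\}$ with a vector space over the field of two elements. Choose $M+1$ distinct nonzero linear forms on it, and let $X_0,\dots,X_M$ be the sets on which they equal $1$. Then $|X_k|=n$, and $|X_k\cap X_{k'}|=n/2$ for $k\ne k'$. For an integer $q\ge1$ define

$$f_q=\sum_{k=0}^{M}z_kT_k,\qquad T_k=\prod_{i\in X_k}t_i^{\,q}. \tag{2}$$

The lower bound will be proved for a class larger than $\mathcal S_g(M,J)$. Let $\mathcal B(M,J)$ consist of the functions

$$\sum_{m=1}^{M}\prod_{j=1}^{J}\big(\varphi_{mj}(\xi)+\psi_{mj}(y)\big) \tag{3}$$

on $\mathbb H$, with arbitrary bounded complex-valued $\varphi_{mj}$ and $\psi_{mj}$.

**Lemma 1.** ([11]) *If $g\in C(\mathbb R)$ is not a polynomial, the finite sums $\sum_k c_kg(a_kt+\theta_k)$ are dense in $C[0,1]$.*

**Lemma 2.** ([2, Chapter 2]: Transfer Principle and Puiseux's Theorem) *A first-order sentence about ordered fields, with parameters in a real closed field $R$, has the same truth value in every real closed extension of $R$. The field $R\langle\langle\eta\rangle\rangle$ of Puiseux series, ordered by the sign of the lowest coefficient, is real closed.*

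Let $\mathbb E$ be an algebraic closure of $\mathbb C(\xi,y)$. Let $\mathbb F$ and $\mathbb F'$ be the algebraic closures of $\mathbb C(\xi)$ and $\mathbb C(y)$ in $\mathbb E$. The derivations $\partial_i=\partial/\partial x_i$ and $D_k=\partial/\partial z_k$ extend uniquely to $\mathbb E$. They commute, preserve $\mathbb F$ and vanish on $\mathbb F'$. They act coefficientwise on the field $\mathbb E((\varepsilon))$ of Laurent series.

Uniform convergence gives no control of derivatives. The next lemma removes this difficulty.

**Lemma 3.** *If a polynomial $f$ is a uniform limit on $\mathbb H$ of functions in $\mathcal B(M,J)$, then there are $\varphi_{mj}\in\mathbb F((\varepsilon))$ and $\psi_{mj}\in\mathbb F'((\varepsilon))$ such that*

$$\sum_{m=1}^M\prod_{j=1}^J(\varphi_{mj}+\psi_{mj})\in f+\varepsilon\,\mathbb E[[\varepsilon]]. \tag{4}$$

*Proof.* Regard the real and imaginary parts of the $\varphi_{mj}$ as a vector of variables $\varphi\in\mathbb R^{2MJ}$, and define $\psi$ likewise. The difference between (3) and $f$ is a fixed polynomial in $(\xi,\varphi,y,\psi)$. Hence it can be written as

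$$L\big(w(\xi,\varphi),\,w'(y,\psi)\big),$$

where $w,w'$ are polynomial maps into some $\mathbb R^d$ and $L$ is a bilinear form with complex coefficients.

We claim that for every $\eta>0$ there are $e_1,\dots,e_d,e'_1,\dots,e'_d\in\mathbb R^d$ such that:

(a) $|L(e_i,e'_j)|\le\eta$ for all $i,j$;

(b) for every $\xi$ in its unit cube there is $\varphi$ with $w(\xi,\varphi)\in\sum_i[-1,1]e_i$;

(c) for every $y$ in its unit cube there is $\psi$ with $w'(y,\psi)\in\sum_j[-1,1]e'_j$.

Take an approximant with error at most $\eta$. The closure of the set of vectors $w(\xi,\varphi(\xi))$ is compact. Choose from this closure a basis of its span with maximal volume, and append zero vectors to obtain $e_1,\dots,e_d$. Cramer's rule gives (b). The same construction gives (c), and (a) follows from the continuity of $L$.

The claim is a first-order sentence, so it holds over $\mathbb R\langle\langle\eta\rangle\rangle$. Apply it there with $\eta$ equal to the series variable, and fix the resulting $e_i,e'_j$.

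Order $\mathbb R(\xi,y)$ by making the indeterminates successively smaller positive infinitesimals, and let $R$ be its real closure. Let $R_1,R_2\subset R$ be the real closures of $\mathbb R(\xi)$ and $\mathbb R(y)$. By Lemma 2, statement (b) holds over $R_1\langle\langle\eta\rangle\rangle$. Applying it to the tuple of indeterminates $\xi$ gives a vector $\varphi$ over that field. Similarly, (c) gives a vector $\psi$ over $R_2\langle\langle\eta\rangle\rangle$.

By (a) and bilinearity, the real and imaginary parts of $L(w,w')$ have absolute value at most $d^2\eta$ in $R\langle\langle\eta\rangle\rangle$. They therefore contain only positive powers of $\eta$. Adjoining $\sqrt{-1}$ to $R,R_1,R_2$ gives $\mathbb E,\mathbb F,\mathbb F'$. Taking $\varepsilon$ to be a suitable root of $\eta$ gives (4). □

**Lemma 4.** *Let $\mathcal E$ be a field with commuting derivations $\partial_1,\dots,\partial_{2n},D_0,\dots,D_M$, and let $\mathcal F$ be a subfield preserved by them. Suppose that $u_{mj}\in\mathcal E$ and that all $\partial_iu_{mj}$ and $D_ku_{mj}$ lie in $\mathcal F$. Put $P_m=\prod_{j=1}^Ju_{mj}$ and $\Phi=\sum_{m=1}^MP_m$. Then there are $A_0,\dots,A_M\in\mathcal E$, not all zero, such that*

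$$\sum_{k=0}^MA_kD_k\Phi=0, \tag{5}$$

*and, for every $s\ge0$, the elements $\partial^\alpha A_k$ with $|\alpha|\le s$ span an $\mathcal F$-space of dimension at most*

$$h_s=J^M\binom{s+M}{M}.$$

*Proof.* Discard the products that are zero. Consider the matrix with entries

$$\frac{D_kP_m}{P_m}=\sum_{j=1}^J\frac{D_ku_{mj}}{u_{mj}}.$$

It has $M+1$ columns and rank $\tau\le M$. Choose a set $I$ of $\tau$ rows and a set of $\tau+1$ columns that contain a nonzero minor of order $\tau$. The signed maximal minors of this submatrix, extended by zeros, form a nonzero vector $(A_k)$ annihilated by all rows. (A minor of order zero is $1$.) This proves (5).

By multilinearity of the determinant, each $A_k$ is an $\mathcal F$-combination of the $J^\tau$ products $\prod_{m\in I}u_{mj_m}^{-1}$. Its derivatives of order at most $s$ are then $\mathcal F$-combinations of

$$\prod_{m\in I}u_{mj_m}^{-1-e_m},\qquad e_m\ge0,\quad\sum_m e_m\le s. \tag{6}$$

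There are at most $J^\tau\binom{s+\tau}{\tau}\le h_s$ such products. □

We compare multi-indices coordinatewise, write $\mathbf q=(q,\dots,q)$, and let $\pi(\gamma)=\prod_i(\gamma_i+1)$ be the number of multi-indices $\delta\le\gamma$. The next lemma says that $T_k$ is not a quotient of two functions that both have few independent derivatives.

**Lemma 5.** *Fix $k$, put $T=T_k$, and use only multi-indices with coordinates in $X_k$. For $G\in\mathbb E$, let $V(G)$ be the $\mathbb F$-span of the $\partial^\alpha G$ with $|\alpha|\le qn$. Then every nonzero $B\in\mathbb E$ satisfies*

$$\big(\dim V(B)\big)^4\,\dim V(BT)\ \ge\ (q+1)^{3n/4}.$$

*Proof.* Write $Q=q+1$ and $h=\dim V(B)$. Arrange the multi-indices in graded lexicographic order. Let $\Gamma$ consist of those $\gamma$ with $|\gamma|\le qn$ for which $\partial^\gamma B$ is not an $\mathbb F$-combination of earlier derivatives. Then $|\Gamma|=h$.

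If $\partial^\delta B$ is a combination of earlier derivatives and $\delta\le\gamma$, applying $\partial^{\gamma-\delta}$ shows the same for $\partial^\gamma B$. So $\Gamma$ is downward closed, and $\pi(\gamma)\le h$ for $\gamma\in\Gamma$.

Let $r=\lfloor Q^{1/4}\rfloor-1$ and $U=\prod_{i\in X_k}t_i^{q+r}$. Iterating $B\,\partial_iU=\partial_i(UB)-U\partial_iB$ gives

$$B\,\partial^\alpha U=\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta\,\partial^\beta\big(U\,\partial^{\alpha-\beta}B\big). \tag{7}$$

Also, Leibniz's rule gives integers $e_{\gamma\delta}$ such that, for every $G$,

$$U\,\partial^\gamma(T^{-1}G)=\sum_{\delta\le\gamma}e_{\gamma\delta}\,t^{\mathbf r-\delta}\,\partial^{\gamma-\delta}G. \tag{8}$$

Let $\alpha\le\mathbf q$. In (7), express $\partial^{\alpha-\beta}B$ through the $\partial^\gamma B$ with $\gamma\in\Gamma$ and $|\gamma|\le|\alpha-\beta|$. Apply (8) with $G=BT$, and expand $\partial^\beta$. Since $|\beta|+|\gamma|\le qn$, we obtain

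$$B\,\partial^\alpha U\in\sum_{\delta\in\Gamma}\ \sum_{\kappa\le\mathbf q}\big(\partial^\kappa t^{\mathbf r-\delta}\big)\,V(BT). \tag{9}$$

Fix $\delta\in\Gamma$ and count the $\kappa$ that contribute. If $\delta_i\le r$, at most $r+1\le Q^{1/4}$ values of $\kappa_i$ give a nonzero derivative. If $\delta_i>r$, then $\delta_i+1>Q^{1/4}$, and the number of values is $Q\le Q^{1/4}(\delta_i+1)^3$. Hence at most $Q^{n/4}\pi(\delta)^3\le Q^{n/4}h^3$ indices $\kappa$ contribute. The space in (9) thus has dimension at most $Q^{n/4}h^4\dim V(BT)$.

On the other hand, the $\partial^\alpha U$ with $\alpha\le\mathbf q$ are nonzero multiples of distinct monomials in the $t_i$, and the $t_i$ are algebraically independent over $\mathbb F$. So the space in (9) contains $Q^n$ independent elements. □

We can now prove the main result.

**Theorem 1.** *Let $g\in C(\mathbb R)$ be nonconstant, $N\ge12M$ and $q\ge1$. The polynomial $f_q$ is a uniform limit on $\mathbb H$ of functions in $\mathcal S_g(M+1,qn+1)$. If it is a uniform limit of functions in $\mathcal S_g(M,J)$, or merely in $\mathcal B(M,J)$, then*

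$$J\ \ge\ \frac{M}{3(q+1)n}\,(q+1)^{n/(20M)}. \tag{10}$$

*Proof. Sufficiency of $M+1$ units.*

By (2), $f_q$ is a sum of $M+1$ products of $qn+1$ linear forms. So it is enough to approximate the function $t$ on $[0,1]$ by sums $\sum c_kg(a_kt+\theta_k)$. For nonpolynomial $g$ this is Lemma 1. For a nonconstant polynomial $g$, repeated differences give $t$ exactly, as observed in [15].

*Necessity of (10).*

Take the series given by Lemma 3. Apply Lemma 4 with $\mathcal E=\mathbb E((\varepsilon))$, $\mathcal F=\mathbb F((\varepsilon))$ and $u_{mj}=\varphi_{mj}+\psi_{mj}$. After multiplying all $A_k$ by one power of $\varepsilon$, we have $A_k\in B_k+\varepsilon\mathbb E[[\varepsilon]]$, where the $B_k\in\mathbb E$ are not all zero. By (4), the constant term of (5) is

$$\sum_{k=0}^MB_kT_k=0. \tag{11}$$

Relabel so that $B_0\ne0$, and use the notation of Lemma 5 for $X_0$. Put $h=h_{qn}$ and $Q=q+1$.

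Any $h+1$ derivatives of $A_k$ of order at most $qn$ satisfy a linear relation over $\mathbb F((\varepsilon))$. Scale its coefficients to lie in $\mathbb F[[\varepsilon]]$, with some constant term nonzero. Taking constant terms gives a nontrivial relation over $\mathbb F$ among the same derivatives of $B_k$. Hence $\dim V(B_k)\le h$.

For $k\ge1$, the product $T_k$ contains only $n/2$ of the variables $x_i$ with $i\in X_0$, so $\dim V(T_k)\le Q^{n/2}$. Equation (11) and Leibniz's rule give $\dim V(B_0T_0)\le MhQ^{n/2}$. By Lemma 5,

$$Mh^5\ge Q^{n/4}. \tag{12}$$

If (10) were false, then, since $M\le n$,

$$h\le\Big(\frac{eQnJ}{M}\Big)^M<\Big(\frac e3\Big)^MQ^{n/20}.$$

As $M(e/3)^{5M}<1$ for all $M\ge1$, this contradicts (12). □

Taking $q=1$ and $q=N$, and using $N/12<n\le N/6$, we obtain the following.

**Corollary 1.** *Let $g\in C(\mathbb R)$ be nonconstant and $N\ge12M$. For approximation to arbitrary accuracy:*

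1. *$f_1$ needs $J\le N$ with $M+1$ product units, and $J\ge(M/N)\,2^{N/(240M)}$ with $M$ product units;*
2. *$f_N$ needs $J\le N^2$ with $M+1$ product units, and $J\ge N^{N/(240M)-2}$ with $M$ product units.*

*In particular, the gap is superpolynomial in $N$ whenever $M=o(N)$.*

*Remark 1.* Coefficientwise convergence of polynomials of bounded degree implies uniform convergence on $\mathbb H$. Since complex values are allowed in (3), the same bounds separate $\Sigma^{[M+1]}\Pi\Sigma$ circuits from the borders of $\Sigma^{[M]}\Pi\Sigma$ and $\Sigma^{[M]}\Pi\Sigma\wedge$ circuits over $\mathbb C$. The degree of the univariate polynomials plays no role.

*Remark 2.* For fixed $M\ge2$, the least $J$ for which $f_1$ is a limit of functions in $\mathcal B(M,J)$ is $2^{\Theta(N)}$. The upper bound is Kumar's construction [10]. By polarization, $f_1=\sum_i\ell_i^{\,n+1}$ with at most $(M+1)2^n$ complex linear forms $\ell_i$. Then

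$$f_1=\lim_{\varepsilon\to0}\varepsilon^{-1}\Big(\prod_i(1+\varepsilon \ell_i^{\,n+1})-1\Big),$$

and each $1+\varepsilon \ell_i^{\,n+1}$ splits into $n+1$ affine factors.

## 3 Approximation Capability of SPSNN at a Prescribed Accuracy

When (10) fails, Theorem 1 shows that the error is bounded away from zero, but gives no value for the bound. In this section we obtain one for the usual activation functions. We take $q=1$ and write $f=f_1$.

**Lemma 6.** *Let $G=G_1/G_2$, where $G_1,G_2$ are nonzero real polynomials of degree at most $\Delta$, and let $\partial$ be differentiation in one variable. In a cube of side $\rho$, the points where $G_1G_2=0$ or $|\partial G|>\Lambda|G|$ form a set of relative measure at most $8\Delta^2/(\Lambda\rho)$.*

*Proof.* On almost every line in the given direction, $\partial G/G$ is a sum of at most $2\Delta$ terms $\pm1/(t-a)$ with $a\in\mathbb C$. Its modulus is at most $\Lambda$ unless $t$ lies within $2\Delta/\Lambda$ of one of the points $a$. Now apply Fubini's theorem. □

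**Theorem 2.** *Let $b\ge1$ and $N\ge12M$. Let $\Phi\in\mathcal S_g(M,J)$ have the form (1) with $K\le2^{bn}$. Assume one of the following:*

(a) *$g$ is piecewise polynomial, with at most $2^{bn}$ pieces of degree at most $2^{bn}$, and the weights are arbitrary;*

(b) *$g$ extends to a bounded holomorphic function on a strip around $\mathbb R$, and the weights satisfy $|a_{jik}|,|\theta_{jik}|\le2^{bn}$ and $|c_{mjik}|\le2^{2^{bn}}$.*

*If $J<\dfrac{M}{12n}\,2^{n/(20M)}$, then*

$$\sup_{\mathbb H}|\Phi-f|\ \ge\ n^{-Cn^2},$$

*where $C$ depends only on $b$ in case* (a), *and only on $b$ and $g$ in case* (b).

*Proof. Case* (a).

Implied constants depend only on $b$. Put $h=h_{3n}$ and $\eta=\sup_{\mathbb H}|\Phi-f|$. We have $h\le(4enJ/M)^M<(e/3)^M2^{n/20}$, and so

$$Mh^5<2^{n/4}. \tag{13}$$

In particular, $J,h\le2^n$.

*Step 1: passage to polynomials.* The hidden nodes have $2^{O(n)}$ breakpoints in each coordinate. So there is an open cube $\mathbb H'\subset\mathbb H$ of side $2^{-O(n)}$ on which every factor is a sum of univariate polynomials. From now on $u_{mj}$, $P_m$ and $\Phi$ denote the resulting polynomials, with short products padded by factors $1$. Put $Z=\Phi-f$, so that $|Z|\le\eta$ on $\mathbb H'$.

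Lemma 4, with $\mathcal E=\mathbb R(\xi,y)$ and $\mathcal F=\mathbb R(\xi)$, gives

$$\sum_{k=0}^MA_kT_k=E,\qquad\text{where } E=-\sum_{k=0}^MA_kD_kZ. \tag{14}$$

Let $\Pi$ be the product of the nonzero $P_m$. By construction, each $\Pi A_k$ is a polynomial of degree $2^{O(n)}$.

For each $k$ and each $\gamma$ supported in $X_k$ with $|\gamma|\le2n$ and $\pi(\gamma)>h$, fix a nontrivial relation

$$\sum_{\delta\le\gamma}c_\delta(\xi)\,\partial^\delta A_k=0. \tag{15}$$

It exists by Lemma 4. The $c_\delta$ can be taken to be polynomials of degree $2^{O(n)}$. Indeed, multiplying by $\Pi^{2n+1}$ and comparing coefficients in $y$ gives a linear system of rank at most $h$ whose entries are polynomials of degree $2^{O(n)}$, and Cramer's rule applies.

*Step 2: choice of points.* Call a point *regular* for a rational function $G\not\equiv0$ if $G$ is defined and nonzero there, and every partial derivative of order $s\le5n$, in any variables, has modulus at most $\Lambda^s|G|$ there. Apply Lemma 6 to $G$ and to its nonzero derivatives of order less than $5n$. If $G$ has degree $2^{O(n)}$, the irregular points have relative measure at most $2^{O(n)}/\Lambda$ in $\mathbb H'$.

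There are $2^{O(n)}$ functions among $Z$, $\Pi$, the $t_i$, the $A_k$ and the coefficients of all relations (15). We can therefore fix $\Lambda=2^{O(n)}$, $\Lambda\ge1$, with two properties. First, at least half of $\mathbb H'$ is regular for all nonzero functions in this list. Second, for any one nonzero multilinear polynomial in $y$, the irregular points have relative measure less than $1/(2M+2)$.

By Fubini's theorem, and after relabelling, there are a point $\xi^*$ and a set $Y$, of relative measure at least $1/(2M+2)$ in the $y$-cube of $\mathbb H'$, such that every $(\xi^*,y)$ with $y\in Y$ is regular for the list and satisfies

$$|A_0|=\max_k|A_k|>0.$$

Put $B=A_0$, $T=T_0$ and $B'=-\sum_{k\ge1}A_kT_k$. Then (14) reads $BT=B'+E$. From now on multi-indices have their coordinates in $X_0$. For a rational function $G$ whose denominator divides a power of $\Pi T$, define

$$\widehat G(y)=\frac{G(\xi^*,y)}{B(\xi^*,y)},\qquad y\in Y.$$

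*Step 3: a space of small dimension.* Let $\mathcal V$ be the real span of the functions $\widehat G$ with

$$G=(\partial^\kappa t^{-\delta})\,\partial^\lambda B',\qquad\pi(\delta)\le h,\quad\kappa\le\mathbf 1,\quad|\lambda|\le3n.$$

In the present setting, the coefficients of the products (6) are polynomials in $\xi$, so they can be evaluated at $\xi^*$. As in Theorem 1, the functions $\partial^\lambda B'(\xi^*,\cdot)$ then span a space of dimension at most $Mh2^{n/2}$. The derivative $\partial^\kappa t^{-\delta}$ vanishes unless $\operatorname{supp}\kappa\subset\operatorname{supp}\delta$. Hence the number of contributing pairs $(\delta,\kappa)$ is at most

$$h^4\sum_{\delta}\frac{2^{|\operatorname{supp}\delta|}}{\pi(\delta)^4}=h^4\Big(1+2\sum_{d\ge2}d^{-4}\Big)^n\le h^4(1.17)^n\le h^42^{n/4}.$$

By (13), $\dim\mathcal V<2^n$.

Define a seminorm and a family of functions by

$$\|G\|=\inf_{w\in\mathcal V}\sup_Y|\widehat G-w|,\qquad G_{\beta,\gamma}=\partial^\beta(T\,\partial^\gamma B)\quad(\beta\le\mathbf 1,\ |\gamma|\le4n).$$

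There is $H=2^{O(n^2)}$ such that

$$\|G_{\beta,\gamma}\|\le H\ \text{ always},\qquad\|G_{\beta,\gamma}\|\le H\eta\ \text{ if }|\gamma|\le2n\text{ and }\pi(\gamma)\le h. \tag{16}$$

The first bound follows from regularity for $B$, since all derivatives of $T$ have modulus at most $1$ on $\mathbb H$.

For the second, write $B=T^{-1}B'+T^{-1}E$ and use (8), where now $r=0$, $U=T$ and $|e_{\gamma\delta}|\le\gamma!$. The part coming from $B'$ gives an element of $\mathcal V$. The part coming from $E$ is a combination of terms $t^{-\delta-\kappa}\partial^\lambda E$ with $|\delta+\kappa|+|\lambda|\le3n$, whose coefficients have total size $2^{O(n^2)}$. At our points $|t_i|\ge1/\Lambda$ and

$$|\partial^\lambda E|\le(M+1)(2\Lambda)^{|\lambda|+1}\eta\,|B|.$$

This proves (16).

*Step 4: a maximum principle.* This step replaces the basis $\Gamma$ of Lemma 5, whose coefficients could be too large. Put $\sigma=1/(10n)$, and choose $W=n^{O(n)}$ with

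$$W\ge\Lambda\sigma^{-4n-1},\qquad W^n>2^{3n+1}\Lambda^nH\sigma^{-16n^2}. \tag{17}$$

Let

$$\Omega(\beta,\gamma)=W^{|\beta|+|\gamma|}\sigma^{\gamma\cdot\gamma},\qquad\mu=\max_{\beta\le\mathbf 1,\ |\gamma|\le4n}\frac{\|G_{\beta,\gamma}\|}{\Omega(\beta,\gamma)}.$$

We claim that, if $\mu>0$, the maximum is not attained at a pair with $|\gamma|\le2n$ and $\pi(\gamma)>h$.

Suppose that it is. Put $\omega_i=W\sigma^{2\gamma_i}$, so that $W\ge\omega_i\ge\Lambda/\sigma$. For an integer vector $v$ with $\gamma+v\ge0$,

$$\Omega(\beta,\gamma+v)=\Omega(\beta,\gamma)\,\omega^v\sigma^{v\cdot v}.$$

In the relation (15) for $B$ and $\gamma$, choose $\delta^*$ maximizing $|c_\delta(\xi^*)|\,\omega^\delta$. By regularity, $c_{\delta^*}(\xi^*)\ne0$. Apply $\partial^{\gamma-\delta^*}$ to (15), multiply by $T$, and apply $\partial^\beta$. This gives

$$\sum_{\delta\le\gamma}\ \sum_{\kappa\le\gamma-\delta^*}\ \sum_{\lambda\le\beta}\binom{\gamma-\delta^*}{\kappa}(\partial^{\kappa+\lambda}c_\delta)\,G_{\beta-\lambda,\,\gamma+v}=0,\qquad v=\delta-\delta^*-\kappa. \tag{18}$$

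Here $\gamma+v\ge0$ and $|\gamma+v|\le4n$.

The term with $\delta=\delta^*$ and $\kappa=\lambda=0$ has seminorm $S=|c_{\delta^*}(\xi^*)|\,\mu\,\Omega(\beta,\gamma)>0$. By regularity for $c_\delta$ and the choice of $\delta^*$, a general term has seminorm at most

$$S\binom{\gamma-\delta^*}{\kappa}\Lambda^{|\kappa|+|\lambda|}\omega^{-\kappa}W^{-|\lambda|}\sigma^{v\cdot v}\ \le\ S\binom{\gamma-\delta^*}{\kappa}\sigma^{|\kappa|+|\lambda|}\sigma^{v\cdot v}.$$

For fixed $\kappa$, different $\delta$ give different $v$. So the seminorms of all terms, including the distinguished one, add up to at most

$$S(1+\sigma)^{3n}\Big(\sum_{j\in\mathbb Z}\sigma^{j^2}\Big)^n\le S(1+\sigma)^{3n}(1+3\sigma)^n\le e^{0.6}S<2S.$$

Thus the other terms contribute less than $S$, which contradicts (18). The claim follows.

Combining the claim with (16), we get

$$\mu\le H\sigma^{-16n^2}\max\{\eta,\ W^{-2n}\}. \tag{19}$$

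*Step 5: the error bound.* Suppose that $\eta\le W^{-2n}$. By (7) and (19), every $\alpha\le\mathbf 1$ satisfies

$$\|B\,\partial^\alpha T\|\le2^nW^n\mu\le\nu,\qquad\text{where }\nu=2^nH\sigma^{-16n^2}W^{-n}.$$

The functions $\widehat{B\,\partial^\alpha T}$ are the $2^n$ multilinear monomials in $t_i=x_i^*-y_i$, $i\in X_0$. Each lies within $2\nu$ of an element of $\mathcal V$ on $Y$. These $2^n$ elements of $\mathcal V$ are linearly dependent. So there is a multilinear polynomial $\chi$ in the $t_i$, whose largest coefficient has modulus $1$, such that $|\chi|\le2^{n+1}\nu$ on $Y$.

By Step 2, some point of $Y$ is regular for $\chi$. Expand $\chi$ in its Taylor series at that point. Since $|t_i|\le1$ there, every coefficient of $\chi$ has modulus at most $2^n\Lambda^n\cdot2^{n+1}\nu$. This is less than $1$ by (17), a contradiction. Hence $\eta>W^{-2n}=n^{-O(n^2)}$.

*Case* (b).

Implied constants may now depend on $g$. All arguments of $g$ lie in an interval of length $2^{O(n)}$. Divide it into $2^{O(n)}$ intervals that are short compared with the width of the strip, and replace $g$ on each by its Taylor polynomial of degree $l$. This changes $g$ by $O(2^{-l})$.

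Since $J\le2^n$, the bounds on the weights show that $\Phi$ changes by at most $2^{2^{O(n)}-l}$. A suitable $l=2^{O(n)}$ makes the change at most $2^{-2^n}$. Case (a), with a larger value of $b$, now gives the assertion for all large $n$. The remaining $n$ allow only finitely many triples $(N,M,J)$. For each of them Theorem 1 bounds the error away from zero, so it suffices to enlarge $C$. □

*Remark 3.* Case (a) includes ReLU, splines and polynomials. Case (b) includes the logistic function, $\tanh$ and the Gaussian. For each fixed nonconstant continuous $g$ of either kind and all large $n$, $M+1$ product units beat the accuracy of Theorem 2 under the same restrictions, with $J=n+1$ and $K$ depending only on $g$. In case (a), $g$ is a nonconstant polynomial on some interval, so boundedly many nodes produce the function $t$, and hence $f$, exactly. In case (b), choose $\theta$ with $g'(\theta)\ne0$ and use

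$$\frac{g(at+\theta)-g(\theta)}{a\,g'(\theta)}=t+O(a),\qquad a=n^{-C'n^2},$$

with $C'$ sufficiently large.

## 4 Conclusion

We have compared the uniform approximation capabilities of **SPSNN** with $M$ and $M+1$ product units. For every nonconstant continuous activation function, removing one unit can raise the number of factors needed for arbitrary accuracy from at most $N$ to at least $(M/N)2^{N/(240M)}$. A variant gives a superpolynomial gap for all $M=o(N)$. Neither large weights nor additional hidden nodes avoid this loss. Under the hypotheses of Theorem 2, half of the first bound holds already at accuracy $N^{-O(N^2)}$.

The constants have not been optimized, and the exponent $N/M$ is not claimed to be optimal when $M$ grows. The arguments give no separation at constant accuracy, and no superpolynomial one when $M$ is of order $N$ or larger.

## References

1. Agrawal, M., Saha, C., Saptharishi, R., Saxena, N.: Jacobian Hits Circuits: Hitting Sets, Lower Bounds for Depth-D Occur-k Formulas and Depth-3 Transcendence Degree-k Circuits. SIAM Journal on Computing **45** (2016) 1533-1562
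2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
3. Cybenko, G.: Approximation by Superpositions of a Sigmoidal Function. Mathematics of Control, Signals, and Systems **2** (1989) 303-314
4. Dutta, P., Dwivedi, P., Saxena, N.: Deterministic Identity Testing Paradigms for Bounded Top-Fanin Depth-4 Circuits. CCC (2021); arXiv:2304.11325
5. Dutta, P., Dwivedi, P., Saxena, N.: Demystifying the Border of Depth-3 Algebraic Circuits. FOCS (2021)
6. Dutta, P., Lysikov, V.: Recent Advances in Debordering Methods. arXiv:2510.13049 (2025)
7. Dutta, P., Saxena, N.: Separated Borders: Exponential-Gap Fanin-Hierarchy Theorem for Approximative Depth-3 Circuits. FOCS (2022)
8. Forbes, M.A., Ghosh, S., Saxena, N.: Towards Blackbox Identity Testing of Log-Variate Circuits. ICALP (2018)
9. Forbes, M.A., Shpilka, A., Tzameret, I., Wigderson, A.: Proof Complexity Lower Bounds from Algebraic Circuit Complexity. CCC (2016)
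10. Kumar, M.: On the Power of Border of Depth-3 Arithmetic Circuits. ACM Transactions on Computation Theory **12** (2020); earlier version arXiv:1804.03303
11. Leshno, M., Lin, V.Ya., Pinkus, A., Schocken, S.: Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function. Neural Networks **6** (1993) 861-867
12. Li, C.K.: A Sigma-Pi-Sigma Neural Network (SPSNN). Neural Processing Letters **17** (2003) 1-19
13. Limaye, N., Srinivasan, S., Tavenas, S.: Superpolynomial Lower Bounds Against Low-Depth Algebraic Circuits. FOCS (2021)
14. Lin, C.S., Li, C.K.: A Sum-of-Product Neural Network (SOPNN). Neurocomputing **30** (2000) 273-291
15. Long, J., Wu, W., Nan, D.: Uniform Approximation Capabilities of Sum-of-Product and Sigma-Pi-Sigma Neural Networks. ISNN 2007, Part I, LNCS **4491** (2007) 1110-1116
16. Nisan, N., Wigderson, A.: Lower Bounds on Arithmetic Circuits via Partial Derivatives. Computational Complexity **6** (1997) 217-234
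17. Rolnick, D., Tegmark, M.: The Power of Deeper Networks for Expressing Natural Functions. ICLR (2018); arXiv:1705.05502
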